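# A Short Proof of Corrected Aggregation Bounds in Stochastic Production Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Birge (1983) stated two bounds on the value of a single-product stochastic production problem with bounded demands and otherwise stationary data. Both are computed from a one-period aggregate. We show that both are false as printed, even for independent, identically distributed demands. We then prove each with one explicit correction term, the upper one under a bound on total production, as in the original. The proof takes a few lines and uses no duality theory for the stochastic program. The printed lower bound follows when the aggregate holds no inventory. The printed upper bound follows, among other cases, when production is a net cost and required output does not exceed maximum total demand.

## 1. Introduction

Zipkin [10, 11] bounded the error caused by aggregating rows and columns of a linear program, and Mendelssohn [7] improved the column bounds by adjusting the multipliers. Birge [2] extended aggregation bounds to stochastic programs. Wright [9] obtained bounds by restricting only the primal or only the dual variables, and Kuhn [5] combined stage aggregation with discretization. Maggioni and Spinelli [6] give a recent survey of bounding methods. Deterministic approximations of production problems were studied by Bitran and Yanasse [3], and end-of-horizon effects by Grinold [4].

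Our subject is the Proposition of Birge's report [1], which asserts that $\hat z-\varepsilon^-\le z^*\le \hat z+\varepsilon^+$ for a production problem with value $z^*$ and an aggregate with value $\hat z$. The argument there, the only one we know, uses the duality theorem of Rockafellar and Wets [8], bounds on optimal stochastic multipliers, a column-by-column check of dual feasibility, and two Lagrangian expansions.

**The printed statement cannot be proved in full, because each of its inequalities has counterexamples.** We prove a corrected statement, with the same aggregate and the same $\varepsilon^\pm$, and identify cases in which no correction is needed. The proof bounds the profit of a single period and then interchanges two finite sums.

The constant production plan and the weights $\alpha_t$ below come from [1]. The upper estimate is a weak duality argument of Zipkin's type, and the use of cumulative production is standard (see [3]). Two changes shorten the argument. First, inventories are computed from the plan, so there is no infeasibility to be priced by stochastic multipliers. Second, the weights $\alpha_t$, which [1] applies only to total production, are also applied to inventory.

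Section 2 defines the problem and bounds total production. Section 3 contains the aggregate, the Proposition and its proof. Section 4 gives the counterexamples and returns to Birge's numerical example.

## 2. Problem Definition and Variable Bounds

We use the stationary model of [1] and make its sign conventions explicit. Unit revenue $p$ is any real number. Overtime cost $q$, holding cost $h$, capacity $k$ and required production rate $b$ are nonnegative. The discount factor satisfies $0<\rho\le1$, and there is no initial stock or backlog. Demands satisfy $0\le d_t\le d_t^{\max}<\infty$ and may have any joint distribution. Sums run over $t=1,\dots,T$, and we write

$$w_t=\rho^{t-1},\qquad \bar d_t=E\,d_t,\qquad D=\sum d_t^{\max},\qquad (u)_+=\max\{u,0\}.$$

A *policy* $x$ consists of integrable production levels $x_t=x_t(d_1,\dots,d_t)\ge0$ whose totals $y_t=x_1+\dots+x_t$ satisfy $y_t\ge tb$. Its net stock is $s_t=y_t-(d_1+\dots+d_t)$.

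The other variables of [1] are overtime $o_t$, inventory $i_t^+$ and backlog $i_t^-$. They are nonnegative, and their constraints amount to $o_t\ge x_t-k$ and $i_t^+-i_t^-=s_t$. The cheapest choices are $o_t=(x_t-k)_+$ and $i_t^+=(s_t)_+$. The problem is therefore

$$z^*=\sup_x z(x),\qquad z(x)=E\sum w_t\big[\,px_t-q(x_t-k)_+-h(s_t)_+\big].\tag{1}$$

Call $U$ a *production bound* if restricting (1) to policies with $E\,y_T\le U$ leaves $z^*$ unchanged. The upper bound in [1] rests on the assertion, equation (2) there, that optimal production never exceeds $D$. This would make $D$ a production bound, but it can fail, for example when $Tb>D$. The next lemma supplies a valid $U$ whenever $z^*$ is finite. It is not used in the proof of the Proposition.

**Lemma:** Let $C=\max\{D,Tb\}$. If $p\le h$, then $C$ is a production bound. If $p\le q+h$, then $C+Tk$ is a production bound. If $p>q+h$, then $z^*=+\infty$.

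**Proof:** Put $\kappa=0$ for the first claim and $\kappa=k$ for the second. Given a policy $x$, cut it back recursively to

$$x_t'=\min\{x_t,\ \max\{\kappa,\ C-y'_{t-1}\}\},\qquad y_0'=0.$$

By induction, $y'_t\le C+t\kappa$. A cut in period $t$ leaves $x_t'\ge\kappa$ and $y_t'\ge C$. Thus $y'_t=y_t$ before the first cut and $y_t'\ge Tb$ from then on, so $x'$ is a policy.

A period without a cut loses no profit, since $y_t'\le y_t$. A cut of size $e$ lowers that period's revenue by $pe$. It saves at least $he$ in holding cost, since $y'_t\ge D$, and it also saves $qe$ when $\kappa=k$. Hence $z(x')\ge z(x)$.

For the last claim, raising $x_T$ by $e$ gains at least $w_T(p-q-h)e$. ∎

## 3. Stochastic Production Aggregation

Set

$$A=\sum w_t,\qquad B=\sum t\,w_t,\qquad \alpha_t=\frac{w_t+\dots+w_T}{A},\qquad \gamma=w_T\Big(1-\frac1A\Big).$$

Interchanging sums gives, for any numbers $u_t$,

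$$\sum w_t\,(u_1+\dots+u_t)=A\sum\alpha_tu_t.\tag{2}$$

In particular, $\sum\alpha_t=B/A$. Also $A(w_t-\alpha_t)=\rho^T(w_1+\dots+w_{t-1})$ increases with $t$, so

$$0\le w_t-\alpha_t\le\gamma.\tag{3}$$

Birge's aggregate problem, with its multipliers shown on the right, is

$$\begin{aligned}
\hat z=\max\quad &A(pX-qO-hI^+)\\
\text{subject to}\quad &AX-AO\le Ak, &&(\Pi)\\
&(B/A)X-Y=0, &&(N)\\
&AY\ge Bb, &&(S)\\
&AX-I^++I^-=\textstyle\sum w_t\bar d_t, &&(M)\\
&X,O,Y,I^+,I^-\ge0.
\end{aligned}\tag{4}$$

As in [1], we suppose that (4) has an optimal solution. From now on, the capital letters in (4) denote any optimal primal and dual solutions. The dual constraints are

$$0\le\Pi\le q,\qquad 0\le M\le Ah,\qquad N\le AS\le0,\qquad p-\Pi-M\le (B/A^2)N.\tag{5}$$

By linear programming duality, $\hat z=Ak\Pi+BbS+M\sum w_t\bar d_t$. Since $S\ge N/A$,

$$\hat z\ \ge\ Ak\Pi+(B/A)bN+M\sum w_t\bar d_t.\tag{6}$$

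In this notation, the error terms in the Proposition of [1] are

$$\varepsilon^-=Ah\sum\alpha_t\,E(X-d_t-I^++I^-)_+,\qquad \varepsilon^+=D\,(p-\Pi-N-M)_+.\tag{7}$$

(The maximum over $t$ in the printed $\varepsilon^+$ is attained at $t=1$.)

**Proposition:** In the model of Section 2, the following hold.

(a) $z^*\ \ge\ \hat z-\varepsilon^--h(B-A)I^+$.

(b) For every production bound $U$,

$$z^*\ \le\ \hat z+U\big[(p-\Pi-N-M)_++\gamma\,(M+N)_+\big].$$

For $U=D$, the value used in [1], this reads $z^*\le\hat z+\varepsilon^++\gamma D(M+N)_+$.

**Proof:** (a) The constraints of (4) give $X\ge b$ and $O\ge(X-k)_+$. So $x_t\equiv X$ is a policy, and its inventory satisfies $(s_t)_+\le (X-d_1)_++\dots+(X-d_t)_+$. By (1) and (2),

$$z^*\ \ge\ \hat z+AhI^+-Ah\sum\alpha_t\,E(X-d_t)_+.\tag{8}$$

Now substitute $(X-d_t)_+\le I^++(X-d_t-I^++I^-)_+$ and use $A\sum\alpha_t=B$.

(b) For any policy, (5) and $y_t\ge tb$ give, in every period and for every outcome,

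$$px_t-q(x_t-k)_+-h(s_t)_+\ \le\ px_t-\Pi(x_t-k)-\frac MA\,s_t-\frac NA\,(y_t-tb).$$

Here $s_t$ and $y_t-tb$ are the partial sums of $x_t-d_t$ and $x_t-b$. Multiply by $w_t$, sum using (2), and take expectations:

$$z(x)\ \le\ \Big[Ak\Pi+(B/A)bN+M\sum\alpha_t\bar d_t\Big]+\sum\big[w_t(p-\Pi)-\alpha_t(M+N)\big]E\,x_t.$$

The first bracket is at most $\hat z$, by (6) and $\alpha_t\le w_t$. By (3), the coefficient of $E\,x_t$ satisfies

$$w_t(p-\Pi-N-M)+(w_t-\alpha_t)(M+N)\ \le\ (p-\Pi-N-M)_++\gamma(M+N)_+.$$

Taking the supremum over policies with $\sum E\,x_t\le U$ proves (b). ∎

The printed lower bound thus holds whenever $I^+=0$. The printed upper bound holds whenever $D$ is a production bound and $M+N\le0$. We record two further cases in which it holds.

**Production is a net cost.** *If $p\le0$ and $Tb\le D$, then $z^*\le\hat z+\varepsilon^+$.*

If $b=0$, then $z^*\le0\le\hat z$. If $b>0$, then $X>0$, so complementary slackness makes the last constraint of (5) an equality. Summing (3) shows that $B\le A^2$. Therefore

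$$N\le(B/A^2)N=p-\Pi-M\le-M.$$

The Lemma makes $D$ a production bound, and (b) applies with no correction.

**The inventory multiplier is small.** *If $M\le h$, then $z^*\le\hat z$.*

This is exactly the case in which the inventory multipliers used in [1] are dual feasible. Neither $\varepsilon^+$ nor a production bound is then needed. Let $v_t=w_t-w_{t+1}$ for $t<T$ and $v_T=w_T$. Then $0\le v_t\le w_t$, and summation by parts gives

$$\sum w_t(x_t-d_t)=\sum v_ts_t\le\sum w_t(s_t)_+,\qquad \sum w_t(x_t-b)=\sum v_t(y_t-tb)\ge0.$$

The first relation, with $0\le M\le h$ and $0\le\Pi\le q$, yields

$$z(x)\le Ak\Pi+M\sum w_t\bar d_t+(p-\Pi-M)\sum w_tE\,x_t.$$

By the second relation and (5), the last term is at most $(B/A)bN$. Now (6) gives $z(x)\le\hat z$.

## 4. Examples

The first two examples work for every $T\ge2$ and $0<\rho\le1$, so that $B>A>1$. In both, demands are independent and identically distributed, and $D$ is a production bound. The failures are therefore separate from the difficulty treated in Section 2.

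**The printed lower bound fails.** Let $p=0$ and $q=h=k=b=1$. Let $d_t=(1-1/A)/\eta$ with probability $\eta$, and $d_t=0$ otherwise. For small $\eta>0$ we have $D\ge T$, so $D$ is a production bound by the Lemma.

Here $\sum w_t\bar d_t=A-1$. The unique optimum of (4) has $X=I^+=1$ and $O=I^-=0$. Hence $\hat z=-A$ and $\varepsilon^-=0$.

No period earns a positive profit, and when all demands vanish every policy has $s_t\ge t$. Thus $z^*\le-(1-\eta)^TB$, and

$$\hat z-\varepsilon^--z^*\ \ge\ (1-\eta)^TB-A\ \longrightarrow\ B-A=h(B-A)I^+>0\qquad(\eta\to0).$$

The printed bound fails, and the coefficient $B-A$ in (a) cannot be reduced. For instance, $T=2$, $\rho=1/2$ and $\eta=1/10$ give $z^*\le-1.62$, while $\hat z-\varepsilon^-=-1.5$.

The error in [1] is that constant inventories $I^\pm$ cancel from the balance equation when $t\ge2$. The residual in those periods is $X-d_t$, whereas $\varepsilon^-$ uses $X-d_t-I^++I^-$.

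**The printed upper bound fails.** Let $b=0$, $h=k=1$, $q=A$ and $1<p<A$. Let $d_t=1$ with probability $\eta\in(0,1)$, and $d_t=0$ otherwise. Replacing $x_t$ by $\min\{x_t,1\}$ never lowers profit, so $D=T$ is a production bound.

The primal solution $X=\eta$, $Y=B\eta/A$, $O=I^\pm=0$ and the dual solution $\Pi=N=S=0$, $M=p$ are feasible with common value $Ap\eta$. Both are therefore optimal, and complementary slackness shows that the dual solution is unique. Hence $\hat z=Ap\eta$ and $\varepsilon^+=0$.

Producing one unit in the last period and nothing earlier earns at least $w_T(p-1)$, which exceeds $Ap\eta$ for small $\eta$. For instance, $T=2$, $\rho=1/2$, $p=5/4$ and $\eta=1/20$ give $z^*\ge1/8$, while $\hat z+\varepsilon^+=3/32$. Since $M=p$ can be arbitrarily close to $h$, the threshold in the condition $M\le h$ cannot be raised.

The error in [1] lies in the last period. Its multipliers $w_tM$ satisfy the dual constraint for $i_T^+$ only if $M\le h$, whereas (4) guarantees only $M\le Ah$.

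**Birge's example.** The data are $T=3$, $\rho=0.9$, $p=-19$, $q=1.9$, $h=0.4$, $k=20000$ and $b=9500$, with each demand uniform on $[8000,10000]$. Then $A=2.71$ and $B=5.23$, and (4) gives

$$X=9500,\quad I^+=1355,\quad I^-=0,\quad \Pi=0,\quad M=1.084,\quad N\approx-28.20.$$

From (7), $\varepsilon^-\approx11.0$ and $\varepsilon^+\approx243{,}554$. These match the rounded values $11$ and $243{,}600$ in [1], which confirms our reading of its formulas.

Both printed inequalities are true here. The upper one holds because $p\le0$ and $Tb\le D$. For the lower one, $E(X-d_t)_+=562.5$, and (8) gives the stronger estimate

$$z^*\ \ge\ \hat z+0.4\,(2.71\cdot1355-5.23\cdot562.5)\ >\ \hat z+292.$$

## 5. Conclusions

For the stationary single-product model, each of the bounds in [1] needs a correction in general. The corrected lower bound comes from evaluating the constant plan, and the coefficient of its correction is best possible. The corrected upper bound comes from one linear estimate of the period profit, together with a bound on total production. Both follow from the identity (2), and the only duality theorem used is that for the four-row linear program (4).

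## References

[1] Birge, J. R., "Aggregation bounds in stochastic production problems", Department of Industrial and Operations Engineering, The University of Michigan, Technical Report 83-13, 1983.

[2] Birge, J. R., "Aggregation bounds in stochastic linear programming", Mathematical Programming 31, 25–41, 1985.

[3] Bitran, G. R. and H. H. Yanasse, "Deterministic approximations to stochastic production problems", Operations Research 32, 999–1018, 1984.

[4] Grinold, R. C., "Model building techniques for the correction of end effects in multistage convex programs", Operations Research 31, 407–431, 1983.

[5] Kuhn, D., "Aggregation and discretization in multistage stochastic programming", Mathematical Programming 113, 61–94, 2008.

[6] Maggioni, F. and A. Spinelli, "A survey on bounding techniques for stochastic optimization problems", arXiv:2612.50172.

[7] Mendelssohn, R., "Improved bounds for aggregated linear programs", Operations Research 28, 1450–1453, 1980.

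[8] Rockafellar, R. T. and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems", Mathematical Programming Study 6, 170–187, 1976.

[9] Wright, S. E., "Primal-dual aggregation and disaggregation for stochastic linear programs", Mathematics of Operations Research 19, 893–908, 1994.

[10] Zipkin, P., "Bounds on the effect of aggregating variables in linear programs", Operations Research 28, 403–418, 1980.

[11] Zipkin, P., "Bounds for row-aggregation in linear programming", Operations Research 28, 903–916, 1980.
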